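# ON THE PRICE OF A SUPERFLUOUS COUPLING IN MARKOV RANDOM FIELD TEXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the maximized log pseudo-likelihood gains, on average, from each unnecessary coupling in a pair-potential. The answer is an explicit spectral integral, valid in every pure phase without a mixing condition. It is the exact threshold between penalties that overfit by a bounded number of couplings and penalties that select almost all of them. For binary fields it equals $(1+\rho)/2$, where $\rho\le1$ is the ratio of the best to the best linear mean square error for interpolating a pixel. Hence Akaike's penalty overfits by a bounded amount, except for independent pixels and zero-field Ising chains. There it is critical, and the selected order obeys the arcsine law or an explicit deformation of it. With more grey-levels, Akaike's penalty can fall below the threshold.

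*Key words and phrases.* Markov random fields, pseudo-likelihood, AIC, minimal penalty, Toeplitz matrices, arcsine law, phase transition.

## 1. INTRODUCTION

Gibbs random fields (GRFs) with pair-potentials are standard models for textures [cf. Geman and Graffigne (1986)], and they are usually fitted by the pseudo-likelihood of Besag (1975). Ji and Seymour (n.d., 1996) chose the interacting pairs by subtracting Schwarz' penalty from the maximized log pseudo-likelihood. They proved consistency over a finite list of candidates, whether or not there is a phase transition. Csiszár and Talata (2006) obtained strong consistency for a related criterion, with slowly growing neighborhoods.

These results only require the gain from a superfluous parameter to be small compared with a diverging penalty. We ask how large that gain actually is. For a regular likelihood it is $1/2$ on average. The AIC charges $1$, and so it admits only a bounded number of superfluous parameters [cf. Shibata (1976), Woodroofe (1982)]. Ji and Seymour (n.d., Section 5) raise the subject of the AIC and observe that Woodroofe's analysis does not carry over to random fields.

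In a fixed dimension, the pseudo-likelihood score is asymptotically normal without mixing [cf. Guyon and Künsch (1992), Comets and Janžura (1998)]. Twice the gain is then asymptotically a weighted sum of chi-squares. Its mean is the trace used in composite likelihood criteria [cf. Varin and Vidoni (2005), Ng and Joe (2014)]. The weights depend on the unknown field, and this theory does not say whether their average is above or below the value that the AIC can tolerate.

We observe an $n\times n$ image and allow $o(n)$ candidate couplings, ordered by length. In every pure phase the gain per coupling tends to a constant $\kappa/2$, given by a spectral integral. The selected order jumps from bounded to nearly maximal as the penalty per coupling falls through $\kappa/2$. For binary fields,

$$\kappa=1+\frac{\text{mean square error of the best interpolator of }X_0}{\text{mean square error of the best linear interpolator of }X_0}\le2 .$$

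Thus the AIC is saved precisely by the nonlinearity of the field. We determine all binary fields with $\kappa=2$ and find the limit law of the selected order for each of them. For independent pixels it is Lévy's arcsine law. We also construct a grey-level model with $\kappa>2$.

The notion of a minimal penalty is due to Birgé and Massart (2007). The closest work known to us is Verzelen (2010), on conditional least squares for Gaussian fields on a torus. It gives lower and upper bounds on the minimal penalty that do not match, and observes the jump in simulations. Lerasle and Takahashi (2016) justify the slope heuristic for discrete fields, from independent copies of the field. Here the constant is exact, there is a single image, and the spectral density may be unbounded, as it is for the critical Ising model.

Section 2 fixes the models. Section 3 reduces the gain to an empirical trace, for an arbitrary GRF. Section 4 evaluates that trace in pure phases. Section 5 treats the AIC, and Section 6 lists what remains open.

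## 2. MRFs AND NESTED FAMILIES OF PAIR-POTENTIALS

### 2.1. GRFs and pure phases.

Let $X=(X_i,\ i\in\mathbb Z^2)$ take values in a finite set $S$, and let $U$ be a known symmetric function on $S\times S$. We assume:

**(A1)** (Identifiability) $U(s,t)$ is not of the form $g(s)+g(t)$.

Regard $U$ as a matrix. Let $\delta_s$ be the unit vectors of $\mathbb R^S$, and $\Pi$ the orthogonal projection onto the space $\mathbb R^S_0$ of vectors with sum zero. Put $u_j=\Pi U\delta_{X_j}$. By (A1), $u_j$ is a nonconstant function of $X_j$.

List one vector from each pair $\pm v\ne0$ in $\mathbb Z^2$ as $v_1,v_2,\dots$, in order of nondecreasing Euclidean length. Set $\Gamma_k=\{\pm v_1,\dots,\pm v_k\}$, and note that $|v_k|=\sqrt{2k/\pi}+O(1)$.

Let $\Theta_k^*$ consist of all $\theta=(h,\beta)$ with $h\in\mathbb R^S_0$ and $\beta\in\mathbb R^{\Gamma_k}$ even, that is, $\beta_v=\beta_{-v}$. We extend $\beta$ by zero outside $\Gamma_k$. The local characteristic at $i$ is

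$$p_i^\theta(s)\propto\exp\{(T_i\theta)(s)\},\qquad T_i\theta=h+\sum_{v\in\Gamma_k}\beta_vu_{i+v}.$$

The $k$th model is $\Theta_k=\{\theta\in\Theta_k^*:h\in\mathcal H\}$, where $\mathcal H\subset\mathbb R^S_0$ is a fixed subspace. In Ji and Seymour (n.d.), $\mathcal H$ is spanned by one known function.

The true parameter is $\theta^\circ\in\Theta_{k_0}$, with $k_0$ minimal. The law $P$ of $X$ is a GRF with local characteristics $p_i=p_i^{\theta^\circ}$, and hence a Markov random field (MRF). We call $P$ a *pure phase* if it is stationary and its tail $\sigma$-field is trivial. Pure phases are ergodic, and a GRF that is unique for its potential is a pure phase [cf. Georgii (1988)].

**Example 2.1.** The *binary models* have $S=\{-1,1\}$, $U(s,t)=st$ and $\mathcal H=\mathbb R^S_0$. Identifying $h$ with a scalar, the conditional mean of $X_i$ is $\tanh(h+\sum_v\beta_vX_{i+v})$. For the nearest-neighbor ferromagnet at any temperature, every GRF is a mixture of at most two pure phases [cf. Aizenman (1980), Higuchi (1981)].

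### 2.2. Formulation of the selection problem.

Let $\Lambda$ be an $n\times n$ square and $N=n^2$. The candidates are $\Theta_0,\dots,\Theta_K$, where:

**(A2)** $K=K_n\to\infty$ and $K=o(n)$.

We observe $X$ on $\Lambda^+=\Lambda\cup(\Lambda+\Gamma_K)$, so that no periodization is needed. Note that $|\Lambda^+|/N\to1$. The pseudo-likelihood and the *gain* of the $k$th model are

$$\mathcal{PL}(\theta)=\prod_{i\in\Lambda}p_i^\theta(X_i),\qquad G_k=\sup_{\theta\in\Theta_k}\log\frac{\mathcal{PL}(\theta)}{\mathcal{PL}(\theta^\circ)}.$$

For $c>0$, let $\hat k(c)$ be the least maximizer of $G_k-ck$ over $0\le k\le K$. It does not depend on $\theta^\circ$. The AIC has $c=1$, and the BIC has $c=\frac12\log N$.

## 3. A TRACE FORMULA FOR THE GAIN

In this section $P$ need not be pure, or even stationary. Throughout the paper $n$ is large, and $C$ denotes positive constants independent of $n$ and $k$. Let $r\ge1$ bound the range of $\theta^\circ$, and put $k_1=\max(k_0,1)$.

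Let $E_i$ average over $X_i$ with the weights $p_i$. Set

$$\Delta_i=1-E_i,\qquad \varepsilon_i=\delta_{X_i}-p_i,\qquad V_i=E_i\varepsilon_i\varepsilon_i^T .$$

The $p_i$ are bounded below, so $C^{-1}\Pi\le V_i\le\Pi$. Define the score and two bilinear forms by

$$Y(\theta)=\sum_{i\in\Lambda}\varepsilon_i\cdot T_i\theta,\qquad \hat H(\theta,\vartheta)=\frac1N\sum_{i\in\Lambda}(T_i\theta)^TV_i\,T_i\vartheta,$$

$$\hat J(\theta,\vartheta)=\frac1N\sum_{i\in\Lambda}E_i\big[(\varepsilon_i\cdot T_i\theta)\,Y(\vartheta)\big].$$

For $\theta\in\Theta_k^*$ we always have $|T_i\theta-h|\le C\sqrt k|\beta|$. Therefore

$$|h|+|T_i\theta|\le C\big(\hat H(\theta,\theta)^{1/2}+\sqrt k\,|\beta|\big),\tag{3.1}$$

even when $T_i$ and $\hat H$ are evaluated at different configurations.

Call $F$ *centered on* a finite set $B$ if $E(F\mid X_{B^c})=0$.

**Lemma 3.1.** *Let $F_i$, $i\in\Lambda$, be bounded functions.*

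(i) *If $|F_i|\le1$, $F_i$ is centered on $i+B$, and $F_i$ depends only on the sites in $i+B'$, then $E(\sum_iF_i)^2\le|B||B'|N$.*

(ii) *In general,*
$$E\Big(\sum_{i\in\Lambda}\Delta_iF_i\Big)^2\le C\sum_{i\in\Lambda}EF_i^2+\sum_{i,j\in\Lambda,\ |i-j|>r}E(\Delta_jF_i)^2 .$$

*Proof.* In (i), $EF_iF_j=0$ unless $j+B'$ meets $i+B$. In (ii), use the Cauchy–Schwarz inequality for $|i-j|\le r$. For $|i-j|>r$, the orthogonal projections $\Delta_i$ and $\Delta_j$ commute. Hence
$$E[\Delta_iF_i\,\Delta_jF_j]=E[\Delta_i\Delta_jF_i\;\Delta_i\Delta_jF_j]\le\tfrac12E(\Delta_jF_i)^2+\tfrac12E(\Delta_iF_j)^2.\qquad\square$$

Write $\tilde\varepsilon_j=\varepsilon_j1_{\{j\in\Lambda\}}$ and $y_i(\beta)=\sum_v\beta_v\tilde\varepsilon_{i+v}$.

**Lemma 3.2.** *There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ on which, for all $\theta\in\Theta_K^*$,*

$$\frac1N\sum_{i\in\Lambda}|y_i(\beta)|^2\le C|\beta|^2,\qquad|\beta|^2\le C\hat H(\theta,\theta).\tag{3.2}$$

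*Proof.* Put $z_j=\Pi U\tilde\varepsilon_j=1_{\{j\in\Lambda\}}\Delta_ju_j$. For $v,w\in\Gamma_K$ let

$$a_{vw}=\frac{1_{\{|v-w|>r\}}}N\sum_{i\in\Lambda}\tilde\varepsilon_{i+v}\cdot\tilde\varepsilon_{i+w},\quad b_{vw}=\frac1N\sum_{i\in\Lambda}\Delta_{i+v}(z_{i+v}\cdot u_{i+w}),\quad d_v=\frac1N\sum_{i\in\Lambda}z_{i+v}.$$

Each has second moment $O(1/N)$, by Lemma 3.1(i). So the event
$$\mathcal E_n=\Big\{\sum a_{vw}^2+\sum b_{vw}^2+K\sum|d_v|^2\le K/n\Big\}$$
has probability at least $1-CK/n$.

On $\mathcal E_n$, the quadratic form $N^{-1}\sum|y_i(\beta)|^2$ has as its matrix a bounded band matrix plus $(a_{vw})$. This gives the first inequality.

Next, $E_j(z_j\cdot u_l)=0$ for $l\ne j$. For $j\in\Lambda$, (A1) gives $E_j(z_j\cdot u_j)=E_j|z_j|^2\ge C^{-1}$. Thus on $\mathcal E_n$,

$$C^{-1}|\beta|^2-\sqrt{K/n}\,|\beta|\Big(|\beta|+\frac{|h|}{\sqrt K}\Big)\le\frac1N\sum_{i\in\Lambda}\Pi Uy_i(\beta)\cdot T_i\theta\le C|\beta|\,\hat H(\theta,\theta)^{1/2}.$$

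Bounding $|h|$ by (3.1) gives the second inequality. $\square$

For $\eta\ge0$ define

$$\|\theta\|_\eta^2=\hat H(\theta,\theta)+\eta|\beta|^2,\qquad Q_k^\eta=\sup_{\theta\in\Theta_k}\{2Y(\theta)-N\|\theta\|_\eta^2\},\qquad Q_k=Q_k^0 .$$

For $\eta>0$, $\|\cdot\|_\eta$ is a Euclidean norm at every configuration. By (3.2), with $C$ independent of $\eta$,

$$Q_k^\eta\le Q_k\le(1+C\eta)Q_k^\eta\quad\text{on }\mathcal E_n.\tag{3.3}$$

**Lemma 3.3.** *On $\mathcal E_n$, if $k_1\le k\le K$ and $kQ_k/N$ is below a small constant, then*
$$|2G_k-Q_k|\le C(kQ_k/N)^{1/2}Q_k .$$

*Proof.* We have

$$\log\frac{\mathcal{PL}(\theta^\circ+\theta)}{\mathcal{PL}(\theta^\circ)}=Y(\theta)-\sum_{i\in\Lambda}\psi_i(T_i\theta),\qquad\psi_i(x)=\log\sum_sp_i(s)e^{x(s)}-p_i\cdot x.\tag{3.4}$$

Tilting $p_i$ by $e^{tx}$, $0\le t\le1$, changes probabilities, and hence variances, by a factor between $e^{-2|x|}$ and $e^{2|x|}$. So $\psi_i(x)$ is within the same factors of $\frac12x^TV_ix$.

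On the ellipsoid $N\hat H(\theta,\theta)\le16Q_k$ in $\Theta_k$, (3.1) and (3.2) give $|T_i\theta|\le\omega:=C(kQ_k/N)^{1/2}$. On its boundary, (3.4) is at most $4Q_k-8e^{-2\omega}Q_k\le0$. By concavity the supremum is attained in the ellipsoid. It follows that $e^{-2\omega}Q_k\le2G_k\le e^{2\omega}Q_k$. (If $Q_k=0$, the score vanishes and $G_k=0$.) $\square$

For $\eta>0$ let $D_k^\eta=\sum_a\hat J(\theta_a,\theta_a)$, where $(\theta_a)$ is any $\|\cdot\|_\eta$-orthonormal basis of $\Theta_k$. The next theorem is a discrete analogue of the degrees of freedom formula of Stein (1981) and of its second-order version [cf. Bellec and Zhang (2021)]. It does not require $\hat H$ to be close to any deterministic form.

**Theorem 3.1.** *Fix $\eta>0$, and let the constants depend on $\eta$. For $1\le k\le K$,*

$$EQ_k^\eta\le Ck,\qquad E(Q_k^\eta-D_k^\eta)^2\le C(k+k^4/N).$$

*Moreover, $|\hat J(\theta,\theta)|\le C\|\theta\|_\eta^2$ on $\mathcal E_n$ for all $\theta\in\Theta_K^*$.*

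*Proof.* We drop $\eta$ and $k$ from the notation. A prime denotes a quantity recomputed after changing one pixel $j\in\Lambda$. This change alters $\varepsilon_i$ and $V_i$ only for $|i-j|\le r$, and it alters $T_i\theta$ by $\beta_{j-i}(u_j'-u_j)$. Hence

$$|Y'(\theta)-Y(\theta)|\le C\Big(\sum_{i\in\Lambda,\,|i-j|\le r}|T_i\theta|+|\beta|+|y_j(\beta)|\Big).\tag{3.5}$$

Since $E_j\varepsilon_j=0$ and $T_j$ does not involve $X_j$, the $j$th term of $\hat J$ depends on $Y$ only through the differences $Y'-Y$. The last assertion therefore follows from (3.5), (3.2) and the Cauchy–Schwarz inequality.

By (3.1) and $\sum|\beta_v|\le\sqrt{2k}|\beta|$, at every configuration

$$|(Y'-Y)(\theta)|\le C\sqrt k\|\theta\|,\qquad|(\hat H'-\hat H)(\theta,\vartheta)|\le C\frac kN\|\theta\|\|\vartheta\|.\tag{3.6}$$

The same bounds hold with the two configurations exchanged. In particular, $\|\cdot\|$ and $\|\cdot\|'$ are uniformly equivalent.

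Let $b\in\Theta_k$ solve $N\langle b,\theta\rangle=Y(\theta)$ for all $\theta\in\Theta_k$. Then $Q=N\|b\|^2=\sum_iF_i$, where $F_i=\varepsilon_i\cdot T_ib$. Subtracting the equations for $b$ and $b'$ gives

$$\langle b'-b,\theta\rangle=N^{-1}(Y'-Y)(\theta)-(\hat H'-\hat H)(b',\theta).\tag{3.7}$$

This identity, with the configurations exchanged, and (3.6) yield

$$\|b'-b\|\le C(\sqrt k+k\|b\|)/N.\tag{3.8}$$

Let $b^{j,s}$ be the value of $b$ when $X_j$ is set to $s$. Then

$$E_jF_j=\sum_sp_j(s)(\delta_s-p_j)\cdot T_j(b^{j,s}-b).\tag{3.9}$$

By (3.1), (3.8) and (3.9),
$$EQ=\sum_jE\,E_jF_j\le Ck+Ck^{3/2}(EQ/N)^{1/2}.$$
Since $k^2\le N$, this gives $EQ\le Ck$.

Now expand $b^{j,s}-b$ in the basis $(\theta_a)$, using (3.7), and sum (3.9) over $j$. The first term of (3.7) contributes exactly $D$. The second is bounded by (3.6) and (3.8), so

$$\Big|\sum_jE_jF_j-D\Big|\le Ck^{3/2}(Q/N)^{1/2}+Ck^2/N.$$

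The right side has second moment at most $Ck^4/N$.

It remains to apply Lemma 3.1(ii) to $\sum_i\Delta_iF_i$. First, $\sum_iF_i^2\le CQ$. Second, for a change at $j$, write $T_i'b'-T_ib=T_i'(b'-b)+(T_i'-T_i)b$. Then

$$\sum_{i\in\Lambda,\,|i-j|>r}(F_i'-F_i)^2\le CN\|b'-b\|^2+C\|b\|^2\le C(k+Q)/N.$$

Summing over $j$ and the new values of $X_j$ gives $E(\sum_i\Delta_iF_i)^2\le Ck$. $\square$

## 4. ASYMPTOTICS OF THE GAIN AND THE CRITICAL PENALTY

From now on $P$ is a pure phase. Integrals over frequencies $\lambda\in[-\pi,\pi]^2$ are taken with total mass one.

Write $U(s,t)=\varphi(s)^TA\varphi(t)$, with $\varphi$ vector-valued and $A$ symmetric. Put

$$e_i=\Delta_i\varphi(X_i),\qquad\Sigma_a=Ee_0e_a^T,\qquad\bar u_j=A\big(\varphi(X_j)-E\varphi(X_j)\big).$$

Note that $\Sigma_{-a}=\Sigma_a^T$, and that $\Sigma_a=0$ for $|a|>r$. For $t\in\mathbb Z^2$ define the even sequences

$$H_t=E\,\bar u_0^T\Sigma_0\bar u_t,\qquad J_t=\sum_aE\,\bar u_0^T\Sigma_a\bar u_{t+a}+1_{\{t=0\}}\operatorname{tr}(A\Sigma_0A\Sigma_0).\tag{4.1}$$

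Every $\varphi(s)$ is a linear image of $\delta_s$, so (4.1) does not depend on the factorization. In the proofs of this section we take $\varphi(s)=\delta_s$ and $A=U$. Then $\Sigma_a=\Pi\Sigma_a\Pi$, so we may also take $\bar u_j=u_j-Eu_j$.

Lemma 4.1 below shows that $H_t$ and $J_t$ are the Fourier coefficients of integrable functions $H$ and $J$, with $H$ bounded below.

**Definition 4.1.** The *effective dimension of a coupling* is $\displaystyle\kappa=\int\frac{J(\lambda)}{H(\lambda)}\,d\lambda$.

**Definition 4.2.** We write $\xi_{n,k}=o^*(k)$ if for every $\delta>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}P\Big(\max_{m\le k\le K}|\xi_{n,k}|/k>\delta\Big)=0 .$$

**Theorem 4.1.** *Under* (A1) *and* (A2), *in every pure phase:*

(a) $G_k=\kappa k/2+o^*(k)$.

(b) *If $c>\kappa/2$, then $\hat k(c)$ is bounded in probability, and $P(\hat k(c)\ge k_0)\to1$.*

(c) *If $c<\kappa/2$, then $\hat k(c)/K\to1$ in probability.*

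The proof uses three lemmas and the following substitute for mixing. A function is *local* if it depends on finitely many pixels, and $f_i$ denotes its translate by $i$. For local $f$ with mean zero and a square $B$, write

$$f=f^B+d^B,\qquad d^B=E(f\mid X_{B^c}).\tag{4.2}$$

By the Markov property both parts are local. They are bounded uniformly in $B$, and $f^B$ is centered on $B$. By tail triviality and the backward martingale theorem, $\|d^B\|_2\to0$ as $B\uparrow\mathbb Z^2$.

**Lemma 4.1.** *The functions $H$ and $J$ exist and are real, even and integrable. Moreover, $H\ge C^{-1}$ almost everywhere.*

*Proof.* Let $f,f'$ be local with mean zero. The covariances of $f^B$ with distant translates of $f'$ vanish, so their cross-spectral measure has a density. The cross-spectral measure of $d^B$ and $f'$ has total variation at most $\|d^B\|_2\|f'\|_2$. Hence that of $f$ and $f'$ is absolutely continuous, and the first assertion follows.

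For finitely supported complex $(\beta_v)$, let $x=\sum\beta_v\bar u_v$ and $z=\sum\beta_v\Delta_vu_v$. Then $Ez^*x=|\beta|^2E|\Delta_0u_0|^2$ and $E|z|^2\le C|\beta|^2$. By the Cauchy–Schwarz inequality, $E|x|^2\ge C^{-1}|\beta|^2$. Therefore
$$\int\Big|\sum\beta_ve^{\mathrm iv\cdot\lambda}\Big|^2H=Ex^*\Sigma_0x\ge C^{-1}|\beta|^2 ,$$
which gives the lower bound. $\square$

Let $\|\cdot\|_1$ be the trace norm. For a matrix indexed by $\Gamma_k$, it is at most $\sqrt{2k}$ times the Frobenius norm, and at most the sum of the absolute entries.

**Lemma 4.2.** *Let $g,f,f'$ be real local functions with $Ef=Ef'=0$. For $v,w\in\Gamma_k$ put*
$$M_{vw}=\frac1N\sum_{i\in\Lambda}g_if_{i+v}f'_{i+w}-Eg\cdot Ef_vf'_w .$$
*Then $\|M\|_1=o^*(k)$.*

*Proof.* The trace norm of $xy^T$ is $|x||y|$. So replacing $f$ by $f^B$ changes $M$, in trace norm, by at most
$$Ck\Big[\Big(\frac1N\sum_{j\in\Lambda^+}(d_j^B)^2\Big)^{1/2}+\|d^B\|_2\Big].$$
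The bracket does not depend on $k$, and its mean is at most $C\|d^B\|_2$. We may therefore assume that $f$ is centered on a fixed $B$.

Choose $L$ so that $g_0f'_w$ does not depend on the sites in $v+B$ whenever $|v|>L$ and $|v-w|>L$. We split the entries of $M$ into three groups.

The rows with $|v|\le L$ have trace norm $O(\sqrt k)$.

For $|v|>L$ and $|v-w|>L$, we have $Ef_vf'_w=0$, and $EM_{vw}^2\le C/N$ by Lemma 3.1(i). The sum of these squares over $\Gamma_K\times\Gamma_K$ is $o_P(1)$, by (A2). So this group has trace norm at most $\sqrt k\,o_P(1)$, simultaneously for all $k$.

In the remaining entries, $w=v+a$ with $|a|\le L$. Fix $a$ and put $q=f_0f'_a$. Then

$$M_{v,v+a}=Eg\cdot\Big(\frac1N\sum_iq_{i+v}-Eq\Big)+\frac1N\sum_i(g_i-Eg)q_{i+v}.$$

The first term is $o_P(1)$ uniformly in $v$, by the ergodic theorem and $|v_K|=o(n)$. In the second, decompose $g-Eg=g^{B'}+d^{B'}$ as in (4.2). The part with $d^{B'}$ is at most $CN^{-1}\sum_i|d_i^{B'}|$ for all $v$, and this has small mean when $B'$ is large. The part with $g^{B'}$ has second moment $O(1/N)$ except for boundedly many $v$. Its maximum over the other $v\in\Gamma_K$ is thus $o_P(1)$. Hence the sum of the absolute entries in this group is $o^*(k)$. $\square$

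**Lemma 4.3.** *For fixed $\eta>0$, $\ D_k^\eta=k\int J/(H+\eta)+o^*(k)$.*

*Proof.* Consider the subspace of $\Theta_k^*$ given by $h=-(\sum_v\beta_v)Eu_0$. On it, $T_i\theta=\sum_v\beta_v\bar u_{i+v}$. Both this subspace and $\Theta_k$ have codimension less than $|S|$. Complete orthonormal bases of each to bases of $\Theta_k^*$. The last assertion of Theorem 3.1 then shows that the traces of $\hat J$ on the two subspaces differ by $O(1)$ on $\mathcal E_n$. So we work on the new subspace, identified with the even vectors in $\mathbb R^{\Gamma_k}$.

Let $\mathcal T(g)=(g_{w-v})_{v,w\in\Gamma_k}$ be the Toeplitz matrix of an integrable symbol $g$. It satisfies $\|\mathcal T(g)\|_1\le2k\int|g|$. The form $\hat H$ has the nonnegative definite matrix
$$\mathbf H_{vw}=N^{-1}\sum_i\bar u_{i+v}^TV_i\bar u_{i+w}.$$
Lemma 4.2, applied to coordinates, gives $\|\mathbf H-\mathcal T(H)\|_1=o^*(k)$.

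The form $\hat J$ has entries $N^{-1}\sum_{i,j\in\Lambda}E_i[(\varepsilon_i\cdot\bar u_{i+v})(\varepsilon_j\cdot\bar u_{j+w})]$. Only the terms with $|j-i|\le r$ or $j=i-w$ survive, so the entries are bounded. For $|w|>r$ they equal

$$\frac1N\sum_{i\in\Lambda}\Big(\sum_{|a|\le r}\bar u_{i+v}^TE_i[\varepsilon_i\varepsilon_{i+a}^T]\,\bar u_{i+a+w}+\bar u_{i+v}^TV_iU\varepsilon_{i-w}\Big)+O(\sqrt k/n),\tag{4.3}$$

where the error comes from dropping the restriction $j\in\Lambda$. The error matrix has trace norm $O(k^2/n)$. The columns with $|w|\le r$ have trace norm $O(\sqrt k)$.

On even vectors we may replace $\varepsilon_{i-w}$ by $\varepsilon_{i+w}$ in (4.3). Also,
$$E\,\bar u_v^T\Sigma_0U\varepsilon_w=1_{\{v=w\}}\operatorname{tr}(U\Sigma_0U\Sigma_0).$$
By Lemma 4.2, $\hat J$ is therefore represented by a matrix $\mathbf J$ with $\|\mathbf J-\mathcal T(J)\|_1=o^*(k)$.

The rest follows the classical method of Grenander and Szegő (1958). A subscript $+$ denotes compression to even vectors. Let $\tilde J$ and $\tilde H\ge0$ be Fejér means of $J$ and $H$. By the resolvent identity,

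$$\big|\operatorname{tr}(\mathbf H_++\eta)^{-1}\mathbf J_+-\operatorname{tr}(\mathcal T(\tilde H)_++\eta)^{-1}\mathcal T(\tilde J)_+\big|\le\frac{\|\mathbf J-\mathcal T(\tilde J)\|_1}\eta+\frac{\|\tilde J\|_\infty\|\mathbf H-\mathcal T(\tilde H)\|_1}{\eta^2}.$$

Choosing first $\tilde J$ and then $\tilde H$ makes the right side at most $\delta k+o^*(k)$, for any given $\delta>0$.

Finally, approximate $1/(x+\eta)$ uniformly on $[0,\|\tilde H\|_\infty]$ by a polynomial $p$. The matrix $p(\mathcal T(\tilde H))\mathcal T(\tilde J)$ is banded, has bounded entries, and commutes with the reflection $R:v\mapsto-v$. All but $O(\sqrt k)$ of its diagonal entries equal $\int p(\tilde H)\tilde J$. Its trace against the projection $(I+R)/2$ is thus $k\int p(\tilde H)\tilde J+O(\sqrt k)$. The same three approximations make this integral arbitrarily close to $\int J/(H+\eta)$. $\square$

*Proof of Theorem 4.1.* Fix $0<\delta<1/2$ and $\eta>0$. Consider the grid consisting of $K$ and the integers $\lceil(1+\delta)^j\rceil$ in $[m/2,K]$. By Theorem 3.1 and Chebyshev's inequality, the probability that $|Q_k^\eta-D_k^\eta|>\delta k$ somewhere on the grid is at most
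$$C_{\delta,\eta}\,(1/m+K^2/N).$$
Lemma 4.3 evaluates $D_k^\eta$. By (3.3) and Lemma 4.1, a small $\eta$ then gives $|Q_k/k-\kappa|\le3\delta$ throughout the grid, with probability tending to one as $n\to\infty$ and then $m\to\infty$. On this event $kQ_k/N=O(K^2/N)\to0$, so Lemma 3.3 applies. Since $G_k$ is nondecreasing and $\delta$ is arbitrary, (a) follows.

Suppose $c>\kappa/2$. By (a), with high probability $G_k-ck<-ck_0\le G_{k_0}-ck_0$ for all $k\ge m$, when $m$ is large. So $\hat k(c)$ is bounded in probability.

To exclude $k<k_0$, fix a small $\delta$. On $\mathcal E_n$, for $\theta\in\Theta_{k_0}$ with $\hat H(\theta,\theta)=\delta^2$, the expression (3.4) is at most $\delta\sqrt{NQ_{k_0}}-N\delta^2/4$. Since $Q_{k_0}=O_P(1)$, this is below $-N\delta^2/8$ with probability tending to one. Concavity extends the bound to the exterior of the ellipsoid. By (3.2) and the minimality of $k_0$, that exterior contains $\Theta_k-\theta^\circ$ for all $k<k_0$. This proves (b).

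Finally, (a) and monotonicity imply $\max_{k_0\le k\le K}|G_k-\kappa k/2|=o_P(K)$, while $G_k\le G_{k_0}$ for $k<k_0$. This proves (c). $\square$

## 5. THE AIC AND THE ARCSINE LAW

Consider the binary models of Example 2.1. Let $e_i=X_i-E_iX_i$ and $\sigma^2=Ee_0^2$. Let $\tau^2$ be the infimum of the mean square errors of affine predictors of $X_0$ from the other pixels. Clearly $\sigma^2\le\tau^2$.

**Theorem 5.1.** *In every pure phase of a binary model, $\kappa=1+\sigma^2/\tau^2$. Moreover, $\kappa=2$ exactly in the following two cases:*

(I) *all couplings of $\theta^\circ$ vanish;*

(II) *the external field vanishes, and there is exactly one nonzero coupling $\beta$, at some pair of lags $\pm\ell$.*

*In all other cases, the order $\hat k(1)$ selected by the AIC is bounded in probability.*

*Proof.* Take $\varphi(s)=s$ and $A=1$. Let $f$ and $f_e$ be the spectral densities of $X$ and $e$. By (4.1),
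$$H=\sigma^2f,\qquad J=f_ef+\sigma^4 .$$
Since $\int f_e=\sigma^2$, we obtain $\kappa=1+\sigma^2\int1/f$.

An element of $L^2(f)$ orthogonal to all nonconstant characters is a multiple of $1/f$. Thus the residual of linear interpolation has transfer function $\tau^2/f$, and $\tau^{-2}=\int1/f$. This is the formula of Kolmogorov (1941), and it proves the first assertion.

If $\sigma=\tau$, the linear residual is $e_0$, and so

$$f_ef=\sigma^4.\tag{5.1}$$

Its transfer function is then $f_e/\sigma^2$, a trigonometric polynomial. Hence $E_0X_0$ is an affine function of finitely many pixels. This holds at every configuration, because all cylinders have positive probability.

Suppose $\beta^\circ_v\ne0$, and let $y$ be the part of the local field that does not come from $\pm v$. The second difference of $E_0X_0$ in $X_v+X_{-v}\in\{-2,0,2\}$ must vanish. It equals

$$\frac{2\sinh2y}{\cosh2y+\cosh4\beta^\circ_v}-\frac{2\sinh2y}{\cosh2y+1}.$$

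So $y=0$ at every configuration, which is (II).

Conversely, $E_0X_0$ is constant in (I), and equals $\frac12\tanh(2\beta)(X_\ell+X_{-\ell})$ in (II). The last assertion is Theorem 4.1(b). $\square$

*Remark.* By Example 2.1, the AIC overfits by a bounded amount under every GRF of the nearest-neighbor Ising ferromagnet, including the critical one. The margin can be thin. In zero field, the bound $|\tanh y-y|\le|y|^3/3$ gives $0<\tau^2-\sigma^2\le(4\beta)^6/9$.

In the two critical cases the GRF is unique. It consists of independent pixels in (I), and of independent stationary Markov chains on the cosets of $\mathbb Z\ell$ in (II). In case (I) we set $\beta=0$ and take any $\ell\ne0$.

**Theorem 5.2.** *Assume* (I) *or* (II), *and let $K\to\infty$ with $K=o(n^{2/3})$. Let $W$ be standard Brownian motion. Then $\hat k(1)/K$ converges in distribution to*

$$\operatorname*{arg\,max}_{0\le s\le1}\{W(s)-\gamma\sqrt s\},\qquad\gamma=|\ell|\,(1-\operatorname{sech}2\beta)\sqrt{\frac2{\pi(2+\tanh^22\beta)}} .$$

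*In particular, for independent pixels,*
$$P(\hat k(1)\le sK)\to\frac2\pi\arcsin\sqrt s,\qquad0\le s\le1 .$$

The next two lemmas are under the hypotheses of this theorem. They rest on two standard facts about cumulants.

First, a joint cumulant of fixed local functions, translated to $i_1,\dots,i_p$, decays exponentially in the diameter of $\{i_1,\dots,i_p\}$. Indeed, the points split into two groups whose distance is at least $1/p$ of the diameter. Cutting the chains between the groups changes each joint moment by an exponentially small amount, and it makes the cumulant zero.

Second, we use the Leonov–Shiryaev formula [cf. Brillinger (1975), Theorem 2.3.2]. A joint cumulant of $p$ products is a sum over those partitions of all the factors that connect the $p$ products. Each term is the product of the cumulants of the blocks.

Now consider sums over $i\in\Lambda$ of products of boundedly many fixed local functions, placed at arbitrary offsets from $i$. In each term of the formula, sum the indices $i$ along a spanning tree of the connections. This shows that

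$$\text{a joint cumulant of fixed order of such sums is }O(N),\text{ uniformly in the offsets.}\tag{5.2}$$

Put $\bar X_i=X_i-EX_i$ and define

$$Z_v=\frac1{2n}\sum_{i\in\Lambda}e_i(\bar X_{i+v}+\bar X_{i-v}),\qquad M_k=\sigma^2\big[\operatorname{Cov}(X_v,X_w)\big]_{v,w\in\Gamma_k}^{-1},\qquad Q_k^\circ=\sigma^{-4}Z^TM_kZ .$$

We extend $M_k$ by zeros to $\Gamma_K$, and set $M_0=0$.

Let $\alpha=\tanh\beta$. By strict convexity of the disc, each coset of $\mathbb Z\ell$ meets $\Gamma_k\cup\{0\}$ in a run of consecutive points. Along a run the correlations are $\alpha^{|m-m'|}$, and this matrix has a tridiagonal inverse. In case (II), $\sigma^2=(1-\alpha^2)/(1+\alpha^2)$. So, apart from $O(1)$ bounded entries next to the missing origin, the nonzero entries of $M_k$ are

$$(M_k)_{v,v\pm\ell}=-\frac\alpha{1+\alpha^2},\qquad(M_k)_{vv}=1-\frac{\alpha^2}{1+\alpha^2}\,\big|\{v+\ell,v-\ell\}\setminus\Gamma_k\big|.\tag{5.3}$$

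**Lemma 5.1.** $\max_{k_1\le k\le K}|2G_k-Q_k^\circ|=o_P(\sqrt K)$.

*Proof.* Reparametrize the local field as $h+\sum_v\beta_v\bar X_{i+v}$. Give $h$ the index $0$, and put $Z_0=n^{-1}\sum_ie_i$. Then

$$\frac{Y(\theta)}n=hZ_0+\sum_v\beta_vZ_v,\qquad\hat H(\theta,\theta)=\frac1N\sum_i(E_ie_i^2)\Big(h+\sum_v\beta_v\bar X_{i+v}\Big)^2 .$$

Thus $Q_k=Z^T\hat H^{-1}Z$, where in this proof $Z$ includes $Z_0$ and all matrices are compressed to even $\beta\in\mathbb R^{\Gamma_k}$.

Both $E_ie_i^2$ and $f$ are bounded below, so $E\hat H\ge C^{-1}I$. For $k=K$, (5.2) shows that $|Z|^2=O_P(K)$ and that $\hat H-E\hat H$ has Frobenius norm $O_P(K/n)$. Hence replacing $\hat H$ by $E\hat H$ changes $Q_k$ by $O_P(K^2/n)$, uniformly in $k$. By Lemma 3.3, $2G_k-Q_k$ is of the same order. Note that $K^2/n=o(\sqrt K)$.

Write $E\hat H=H^\circ+F$, where $H^\circ=\operatorname{diag}(\sigma^2,\sigma^4M_k^{-1})$. By the decay of cumulants, $|F_{vw}|\le Ce^{-(|v|+|w|)/C}$. With $x=(H^\circ)^{-1}Z$,

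$$Z^T(E\hat H)^{-1}Z=\sigma^{-2}Z_0^2+Q_k^\circ-x^TFx+(Fx)^T(E\hat H)^{-1}Fx .$$

The matrix $M_k$ is banded and bounded. So the terms other than $Q_k^\circ$ are at most $C(\sum_{v\in\Gamma_K\cup\{0\}}e^{-|v|/C}|Z_v|)^2=O_P(1)$ in absolute value, for all $k$. $\square$

**Lemma 5.2.** *The polygonal line through the points $\big(k/K,\ (Q_k^\circ/2-k)/\sqrt K\big)$, $0\le k\le K$, converges in distribution in $C[0,1]$ to*
$$(2+\tanh^22\beta)^{1/2}\,\big(W(s)-\gamma\sqrt s\big).$$

*Proof.* We have $Ee_i\bar X_j=\sigma^21_{\{i=j\}}$. So $EZ=0$, and for $v,w\ne0$,

$$E\,e_i\bar X_{i+v}e_j\bar X_{j+w}=Ee_ie_j\cdot E\bar X_{i+v}\bar X_{j+w}+\sigma^41_{\{w=-v,\ j=i+v\}}+\operatorname{cum}(e_i,X_{i+v},e_j,X_{j+w}).$$

Sum over $i,j\in\Lambda$ and divide by $N$. By (5.1), the first term gives $\sigma^41_{\{v=w\}}$, and the second gives $\sigma^41_{\{v=-w\}}$. The edge errors, summed in absolute value over $v,w$, are $O(K/n)$ and $O(K^{3/2}/n)$ respectively. The cumulant terms have absolute sum $O(1)$. Hence

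$$\Xi:=\operatorname{Cov}Z=\sigma^4(I+R)+(\text{a matrix whose absolute entries sum to }O(1)).\tag{5.4}$$

*Means.* Write $\ell=g\ell'$ with $\ell'$ primitive. The lattice lines parallel to $\ell$ are $1/|\ell'|$ apart, and each carries $g$ cosets. All but $O(1)$ of the lines meeting the disc of radius $|v_k|$ cut a chord longer than $|\ell|$. So there are $2|\ell||v_k|+O(1)$ runs, each with two ends. Since $2\alpha^2/(1+\alpha^2)=1-\operatorname{sech}2\beta$, (5.3) and (5.4) give

$$EQ_k^\circ=\operatorname{tr}M_k+O(1)=2k-2|\ell|(1-\operatorname{sech}2\beta)\sqrt{2k/\pi}+O(1).\tag{5.5}$$

*Cumulants.* Let $B$ be symmetric, with bounded absolute row sums and with absolute entries summing to $O(q)$, where $1\le q\le K$. We claim that for each fixed $p\ge2$, uniformly in such $B$,

$$\operatorname{cum}_p(Z^TBZ)=2^{p-1}(p-1)!\operatorname{tr}\big[(B\Xi)^p\big]+o(1)=O(q).\tag{5.6}$$

Apply the Leonov–Shiryaev formula to $p$ products $Z_vZ_w$. Each partition defines a connected multigraph, whose vertices are the blocks and whose edges are the products. A vertex of degree one contributes zero. The graphs with all degrees equal to two give the displayed trace, as for a Gaussian vector.

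Any other graph has $a\ge1$ vertices of degree at least three, joined by $m$ paths through vertices of degree two. The degrees of these $a$ vertices sum to $2m$, so $a\le2m/3$. By (5.2), a vertex of degree $d$ contributes $O(N^{1-d/2})$, so together they contribute $O(N^{a-m})$. Summing over the indices along one path contributes $O(K)$, because $B$ and $\Xi$ have bounded absolute row sums. The total is
$$O(K^mN^{a-m})=O\big((KN^{-1/3})^m\big)=o(1).$$
This proves (5.6).

*Convergence.* By (5.3), (5.4) and (5.6),

$$\operatorname{Cov}(Q_k^\circ,Q_l^\circ)=4\operatorname{tr}(M_kM_l)+O(1)=4(2+\tanh^22\beta)\min(k,l)+O(\sqrt K).$$

Taking for $B$ a fixed linear combination of the $M_k$ shows that, after division by $\sqrt K$, all cumulants of order at least three tend to zero. This gives the finite-dimensional limits of the centered process.

For $B=M_k-M_l$, (5.3) allows $q=|k-l|$. By (5.6), the fourth central moment of $Q_k^\circ-Q_l^\circ$ is then at most $C(k-l)^2$. Kolmogorov's criterion gives tightness, and (5.5) supplies the drift. $\square$

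*Proof of Theorem 5.2.* By the law of the iterated logarithm at zero, the maximum of $W(s)-\gamma\sqrt s$ is almost surely positive. On each interval $[\delta,1]$, the law of this process is equivalent to that of $W$, by the Cameron–Martin theorem. So the maximizer is almost surely unique.

The indices $k<k_1$ may be ignored, since there $G_k\le G_{k_1}=O_P(1)$. The result follows from Lemmas 5.1 and 5.2 and the continuous mapping theorem. For $\gamma=0$, the maximizer has Lévy's arcsine law. $\square$

*Remark.* The drift $\gamma\sqrt s$ reflects the geometry of the plane. A neighborhood with $k$ couplings has a boundary of size $\sqrt k$, which is also the size of the fluctuations of the gain.

The bound $\kappa\le2$ does not extend to all grey-level models.

**Example 5.1.** Let a grey-level be $(\xi,\zeta,\chi_1,\dots,\chi_M)\in\{-1,1\}^{M+2}$, and let

$$U=L\xi\xi'+\xi\zeta'+\zeta\xi'+\sum_{m=1}^M\chi_m\chi_m' .$$

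Take $h=0$ and a single coupling, equal to $1$, at the lags $\pm\ell=\pm(1,0)$. The GRF is unique. We show that $\kappa>2$ when first $L$ and then $M$ are large. By Theorem 4.1(c), the AIC then selects almost all the available couplings.

The fields $(\xi,\zeta),\chi_1,\dots,\chi_M$ are independent, so their contributions to (4.1) add. Put $g(\lambda)=1-\tanh(2)\cos\lambda_1$ and $\nu=\operatorname{sech}^22$. Each $\chi_m$ is of type (II), and contributes $\nu/g$ to $H$ and $2\nu$ to $J$. Let $H'$ and $J'$ be the contributions of $(\xi,\zeta)$. Since $\int g=1$, dominated convergence gives

$$M\nu(\kappa-2)=\int\frac{M\nu\,(gJ'-2g^2H')}{M\nu+gH'}\longrightarrow\int(gJ'-2g^2H')\qquad(M\to\infty).\tag{5.7}$$

This limit involves only finitely many Fourier coefficients of $H'$ and $J'$, all at horizontal lags.

Now let $L\to\infty$. In a finite chain, flipping all $\xi$ and $\zeta$ on one side of a bond changes the energy of that bond only. This shows that $P(\xi_0\ne\xi_\ell)\le e^{4-2L}$. Hence $L\|\Delta_0\xi_0\|_2\le L\|\xi_0-\xi_\ell\|_2\to0$.

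Given $\xi$, the $\zeta_i$ are independent, with conditional variances $\operatorname{sech}^2(\xi_{i-\ell}+\xi_{i+\ell})$, which tend to $\nu$ in mean. Take $\varphi=(\xi,\zeta)^T$ and $A=\left(\begin{smallmatrix}L&1\\1&0\end{smallmatrix}\right)$. Then $Ae_i=(\Delta_i\zeta_i,0)^T+o(1)$ and $e_i=(0,\Delta_i\zeta_i)^T+o(1)$ in $L^2$. It follows that

$$A\Sigma_aA\to1_{\{a=0\}}\operatorname{diag}(\nu,0),\qquad\operatorname{tr}(A\Sigma_0A\Sigma_0)\to0 .$$

At each horizontal lag $t$ we have $E\xi_0\xi_t\to1$, and so $H'_t\to\nu$ and $J'_t\to\nu$. The right side of (5.7) therefore tends to $\nu g(0)(1-2g(0))$. This is positive, because $0<g(0)=1-\tanh2<1/2$.

## 6. CONCLUDING REMARKS

The critical penalty can be read from the data. By Theorem 4.1(a), the observable slope $2(G_K-G_{\lfloor K/2\rfloor})/K$ converges in probability to $\kappa/2$. For binary fields no estimate is needed: every $c>1$ overfits by a bounded amount in all pure phases, and no $c\le1$ does.

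Section 3 holds for every GRF, but the evaluation of the trace uses a pure phase. We have not determined the gain when translation symmetry is broken, and we do not know whether $1$ remains an upper bound for the critical penalty of binary fields in that case. The growth conditions on $K$ are not claimed to be optimal.

Our results concern a true potential of finite range. Whether an AIC-type rule is efficient when the true range grows with $n$, as Ji and Seymour (n.d.) expected, remains open. The heuristic of Birgé and Massart (2007) suggests that the penalty to study there is $\kappa$ per coupling, twice the critical value.

## REFERENCES

(1) Aizenman, M. (1980). Translation invariance and instability of phase coexistence in the two dimensional Ising system. *Comm. Math. Phys.* **73**, 83-94.

(2) Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.* **49**, 1864-1903.

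(3) Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24**, 179-195.

(4) Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33-73.

(5) Brillinger, D. R. (1975). *Time Series: Data Analysis and Theory.* Holt, Rinehart and Winston, New York.

(6) Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35**, 608-621.

(7) Csiszár, I. and Talata, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Stat.* **34**, 123-145.

(8) Geman, S. and Graffigne, C. (1986). Markov random field image models and their applications to computer vision. *Proceedings of the International Congress of Mathematicians*, AMS, Providence, RI.

(9) Georgii, H. O. (1988). *Gibbs Measures and Phase Transitions.* Walter de Gruyter, Berlin.

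(10) Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* Univ. of California Press, Berkeley.

(11) Guyon, X. and Künsch, H. R. (1992). Asymptotic comparison of estimators in the Ising model. *Lecture Notes in Statistics* **74**, 177-198, Springer.

(12) Higuchi, Y. (1981). On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model. *Random Fields (Esztergom, 1979)*, 517-534, North-Holland.

(13) Ji, C. and Seymour, L. (n.d.). On the selection of Markov random field texture models. Manuscript, Univ. of North Carolina at Chapel Hill.

(14) Ji, C. and Seymour, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6**, 423-443.

(15) Kolmogorov, A. N. (1941). Interpolation and extrapolation of stationary random sequences. *Izv. Akad. Nauk SSSR Ser. Mat.* **5**, 3-14.

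(16) Lerasle, M. and Takahashi, D. Y. (2016). Sharp oracle inequalities and slope heuristic for specification probabilities estimation in discrete random fields. *Bernoulli* **22**, 325-344.

(17) Ng, C. T. and Joe, H. (2014). Model comparison with composite likelihood information criteria. *Bernoulli* **20**, 1738-1764.

(18) Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* **63**, 117-126.

(19) Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* **9**, 1135-1151.

(20) Varin, C. and Vidoni, P. (2005). A note on composite likelihood inference and model selection. *Biometrika* **92**, 519-528.

(21) Verzelen, N. (2010). Data-driven neighborhood selection of a Gaussian field. *Comput. Stat. Data Anal.* **54**, 1355-1371.

(22) Woodroofe, M. (1982). On model selection and the arc sine laws. *Ann. Stat.* **10**, 1182-1194.
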